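\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Quantile Proof of Cheap Bootstrap Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Cheap Bootstrap of Lam (2022) gives an asymptotically exact confidence interval from any fixed number of resamples. Existing proofs condition on the data, and then either derive a joint normal limit for all the estimates or replace the estimates by normal variables one at a time. We give a simpler proof, under the same assumption, by conditioning on the quantile levels of the resamples instead. The scaled standard error estimate then converges to a constant, and the theorem follows from Slutsky's lemma on the real line and bounded convergence. The same representation gives short proofs of the known finite-sample bound and higher-order expansions for the coverage error.
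\end{abstract}

\section{Introduction}
When a model is expensive to fit, one may be able to afford only a few bootstrap resamples. \citet{lam2022} showed that a few, or even one, are enough for valid inference. His Cheap Bootstrap estimates the standard error from $B$ resamples and takes its critical value from the $t$-distribution with $B$ degrees of freedom. His main theorem says that the resulting interval is asymptotically exact for every fixed $B\geq1$, under the usual condition for bootstrap consistency.

The textbook proof for an interval of this form uses consistency of the standard error estimate and Slutsky's lemma. That argument seems unavailable here, because with $B$ fixed the scaled estimate stays random in the limit. It also depends on the same data as the point estimate. Existing proofs therefore analyze the $B+1$ estimates together.

Our goal is to show that the textbook argument does apply. A draw from the resampling distribution is a quantile of that distribution at a uniformly random level. If we hold the $B$ levels fixed, the scaled standard error estimate becomes a function of $B$ bootstrap quantiles, each of which converges to a constant. Its dependence on the point estimate is then irrelevant. Slutsky's lemma gives the limiting coverage at these levels, and averaging over the levels produces the $t$-distribution. No joint limit theorem or uniform approximation is needed.

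We also apply this representation to the finer coverage results. Translating the quantile levels by a small amount gives an inequality that recovers the general finite-sample bound of \citet{lamliu2023}. The inequality also reduces the proof of the coverage expansions in \citet[Theorem 2]{lam2022} from several pages to about one, starting from the same classical Edgeworth expansions.

We end the introduction with the origins of these ideas. The theorems below are Lam's, and our contribution is their proofs. Representing random variables by their quantiles is the standard construction for Skorokhod's theorem on the line \citep[Theorem 25.6]{billingsley1995}. Convergence of bootstrap quantiles followed by Slutsky's lemma is the usual justification of bootstrap intervals with infinitely many resamples \citep[Lemmas 21.2 and 23.3]{vaart1998}, and \citet{machado2005} use bootstrap quantiles to estimate variances. Closest in spirit is \citet{hall1986}, who obtains the coverage of a percentile-$t$ interval with finite $B$ by averaging coverages with $B=\infty$; see also \citet{paul2026}. Those intervals have order statistics as endpoints and need $B$ of order at least $1/\alpha$ to reach level $1-\alpha$. We are not aware of an earlier use of such averaging for the Cheap Bootstrap.

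Section \ref{sec:basic} states the main theorem and reviews its existing proofs. Section \ref{sec:theory} gives the new proof, which is complete in Section \ref{sec:exact}, and then turns to the finer results. Section \ref{sec:discussion} discusses the scope of the argument. The appendices concern only the higher-order expansions.

\section{The Interval and Its Coverage Guarantee}\label{sec:basic}
Let $X_1,\ldots,X_n$ be i.i.d.\ with distribution $P$ and empirical distribution $\hat P_n$. A real parameter $\psi=\psi(P)$ is estimated by $\hat\psi_n=\psi(\hat P_n)$. Independently for $b=1,\ldots,B$, draw $n$ points from the data with replacement, and let $\psi_n^{*b}$ be the estimate computed from them. For $0<\alpha<1$, the Cheap Bootstrap interval is
$$\mathcal I=\left[\hat\psi_n-t_{B,1-\alpha/2}S,\ \hat\psi_n+t_{B,1-\alpha/2}S\right],\qquad S^2=\frac1B\sum_{b=1}^B(\psi_n^{*b}-\hat\psi_n)^2,$$
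where $t_{B,\gamma}$ is the $\gamma$-quantile of Student's distribution $t_B$. Its one-sided versions are
$$\mathcal I_{upper}=[\hat\psi_n-t_{B,1-\alpha}S,\ \infty),\qquad\mathcal I_{lower}=(-\infty,\ \hat\psi_n+t_{B,1-\alpha}S].$$
We write $\mathbb P$ for probability over both data and resampling, $\mathbb P^*$ for probability given the data, and $\Phi,\phi$ for the standard normal distribution function and density. The following are Assumption 1 and Theorem 1 of \citet{lam2022}.

\begin{assumption}[Bootstrap consistency]\label{bp}
For some $\sigma>0$, the variables
$$W_n=\frac{\sqrt n(\hat\psi_n-\psi)}{\sigma},\qquad W_n^{*b}=\frac{\sqrt n(\psi_n^{*b}-\hat\psi_n)}{\sigma}$$
satisfy $W_n\Rightarrow N(0,1)$ and $G_n(x):=\mathbb P^*(W_n^{*1}\leq x)\stackrel p\to\Phi(x)$ for each $x\in\mathbb R$.
\end{assumption}

\begin{theorem}[Asymptotic exactness]\label{main}
Under Assumption \ref{bp}, for every fixed $B\geq1$,
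$$\mathbb P(\psi\in\mathcal I)\to1-\alpha\quad\text{as }n\to\infty.$$
The same holds for $\mathcal I_{upper}$ and $\mathcal I_{lower}$.
\end{theorem}

\subsection{Comparisons with Existing Proofs}
We know of two routes to Theorem \ref{main}. \citet{lam2022} first proves asymptotic independence. He conditions on the data and bounds the difference between the joint distribution function of $(W_n,W_n^{*1},\ldots,W_n^{*B})$ and a product of normal ones. The coverage event is not a rectangle, so he then passes to weak convergence in $\mathbb R^{B+1}$ and applies the continuous mapping theorem to the $t$-ratio, which is continuous off a null set. \citet{ohlendorff2025} follow these steps for subsampling, and \citet{he2026} and \citet{roychowdhury2026} also base the interval on the joint limit. That limit is an instance of a general equivalence studied by \citet{bucher2019}.

\citet{lamliu2023} write the coverage as a multiple integral and replace its $B+1$ distributions by normal ones in turn, bounding the error each time. These bounds need uniform approximations. To deduce Theorem \ref{main}, one must therefore first upgrade both convergences in Assumption \ref{bp} by P\'olya's theorem, in one case for random distribution functions.

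The proof below uses Assumption \ref{bp} in its pointwise form and treats all $B$ resamples at once. It needs no asymptotic independence, multivariate weak convergence, uniform approximation or successive replacement. It also never divides by $S$, which can be zero.

\section{Theory via Quantile Levels}\label{sec:theory}
We prove asymptotic exactness in Section \ref{sec:exact}, and treat finite-sample and higher-order errors in Sections \ref{sec:finite} and \ref{sec:higher}.

Put $r(z)=(B^{-1}\sum_{b=1}^Bz_b^2)^{1/2}$ for $z\in\mathbb R^B$. Let $Z_0,\ldots,Z_B$ be i.i.d.\ $N(0,1)$ and independent of the data, and put $R=r(Z_1,\ldots,Z_B)$. By definition, $Z_0/R$ has distribution $t_B$. The quantile function $G^{-1}(v)=\inf\{x:G(x)\geq v\}$ of any distribution function $G$ satisfies, by right continuity,
\begin{equation}\label{quantile}
G^{-1}(v)\leq x\iff v\leq G(x),\qquad 0<v<1.
\end{equation}
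We apply quantile functions to vectors coordinatewise.

\subsection{Asymptotic Exactness}\label{sec:exact}
\begin{proof}[Proof of Theorem \ref{main}]
Let $t=t_{B,1-\alpha/2}$, so that $\psi\in\mathcal I$ means $|W_n|\leq t\,r(W_n^{*1},\ldots,W_n^{*B})$. Let $U$ be uniform on $(0,1)^B$ and independent of the data. Given the data, the coordinates of $G_n^{-1}(U)$ are i.i.d.\ with distribution function $G_n$ by \eqref{quantile}, just as the $W_n^{*b}$ are. Hence
\begin{equation}\label{mixture}
\mathbb P(\psi\in\mathcal I)=\int_{(0,1)^B}\mathbb P\left(|W_n|\leq t\,r(G_n^{-1}(u))\right)du.
\end{equation}

Fix $u$ and put $z=\Phi^{-1}(u)$. For $\epsilon>0$ we have $\Phi(z_b-\epsilon)<u_b<\Phi(z_b+\epsilon)$. By Assumption \ref{bp}, these inequalities hold with $G_n$ in place of $\Phi$ with probability tending to one, and then $|G_n^{-1}(u_b)-z_b|\leq\epsilon$ by \eqref{quantile}. Thus $r(G_n^{-1}(u))$ converges in probability to the constant $r(z)$. By Slutsky's lemma, the integrand in \eqref{mixture} tends to $\mathbb P(|Z_0|\leq t\,r(z))$. Bounded convergence now gives
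$$\mathbb P(\psi\in\mathcal I)\to\int_{(0,1)^B}\mathbb P\left(|Z_0|\leq t\,r(\Phi^{-1}(u))\right)du=\mathbb P(|Z_0|\leq tR)=1-\alpha.$$
For the one-sided intervals, take $t=t_{B,1-\alpha}$ and replace $|W_n|,|Z_0|$ by $\pm W_n,\pm Z_0$.
\end{proof}

The joint measurability used in \eqref{mixture} is immediate from \eqref{quantile}. Slutsky's lemma is needed only in its elementary scalar form. For any random variables $A,C$, however dependent, and any constant $c$,
$$|\mathbb P(A\leq C)-\mathbb P(A\leq c)|\leq\mathbb P(|C-c|>\epsilon)+\mathbb P(c-\epsilon<A\leq c+\epsilon),$$
and one lets $n\to\infty$ and then $\epsilon\to0$.

\subsection{Finite-Sample Coverage Errors}\label{sec:finite}
The quantile representation also measures the cost of replacing the resamples by variables that are independent of the data. Write $\|\cdot\|_\infty$ for the supremum norm.

\begin{proposition}[Decoupling the resamples from the data]\label{shift}
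Let $V$ be a real function of the data. Let $Y$ and $Y'$ be random vectors in $[0,\infty)^B$. Suppose that, given the data, their coordinates are i.i.d.\ with distribution functions $\hat K$ and $K$ respectively, where $K$ is nonrandom. Then, for every $t\in\mathbb R$,
$$\left|\mathbb P(V\leq t\,r(Y))-\mathbb P(V\leq t\,r(Y'))\right|\leq E\min\{1,B\|\hat K-K\|_\infty\}.$$
\end{proposition}

\begin{proof}
Fix the data and put $\delta=\|\hat K-K\|_\infty$. It suffices to show that the two conditional probabilities differ by at most $B\delta$, and we may assume $\delta<1$. Let $f(y)$ be the indicator of $V\leq t\,r(y)$ if $t\geq0$, and of its complement if $t<0$. Then $f$ is coordinatewise nondecreasing on $[0,\infty)^B$. By \eqref{quantile}, $K^{-1}(v)\leq\hat K^{-1}(v+\delta)$ for $0<v<1-\delta$. Discard the part of the unit cube outside $(0,1-\delta)^B$, which has volume at most $B\delta$, and translate the rest by $(\delta,\ldots,\delta)$. This gives
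$$\int_{(0,1)^B}f(K^{-1}(u))\,du\leq B\delta+\int_{(\delta,1)^B}f(\hat K^{-1}(u))\,du.$$
So the conditional mean of $f(Y')$ exceeds that of $f(Y)$ by at most $B\delta$. Exchanging $K$ and $\hat K$ gives the reverse bound.
\end{proof}

For example, suppose that the distribution function of $W_n$ is uniformly within $\epsilon_1$ of $\Phi$, and that $\|G_n-\Phi\|_\infty\leq\epsilon_2$ with probability at least $1-\beta$. Take $V=|W_n|$, $Y_b=|W_n^{*b}|$, $Y_b'=|Z_b|$ and $t=t_{B,1-\alpha/2}$. Since $\|\hat K-K\|_\infty\leq2\|G_n-\Phi\|_\infty$, the coverage is within $2B\epsilon_2+\beta$ of $\mathbb P(|W_n|\leq tR)$. Conditioning on $R$ yields
$$|\mathbb P(\psi\in\mathcal I)-(1-\alpha)|\leq2\epsilon_1+2B\epsilon_2+\beta,$$
which is Theorem 3.1 of \citet{lamliu2023}.

\subsection{Higher-Order Coverage Errors}\label{sec:higher}
We now work in the function-of-mean model \citep[\S2.4]{hall1992}. The data are i.i.d.\ copies of $\mathbf X\in\mathbb R^d$ with mean $\bm\mu$, and $\psi=g(\bm\mu)$ is estimated by $g(\overline{\mathbf X})$. The asymptotic variance of $\sqrt n\,g(\overline{\mathbf X})$ is expressed as a function $h(\bm\mu)^2$ of the mean, with $h(\bm\mu)>0$. Put
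$$V_n=\frac{\sqrt n(\hat\psi_n-\psi)}{h(\overline{\mathbf X})},\qquad V_n^{*b}=\frac{\sqrt n(\psi_n^{*b}-\hat\psi_n)}{h(\overline{\mathbf X})}.$$
Let $p_j$ and $q_j$ be the Edgeworth polynomials of $\sqrt n(\hat\psi_n-\psi)/h(\bm\mu)$ and $V_n$ respectively (see Appendix \ref{sec:background}). Put $m(x)=p_2'(x)-xp_2(x)$, so that $(p_2\phi)'=m\phi$.

\begin{theorem}[Higher-order coverage errors]\label{edgeworth}
Suppose that $g$ and $h$ have $\nu+3$ bounded derivatives near $\bm\mu$, that $E\|\mathbf X\|^l<\infty$ for a sufficiently large $l$, and that Cram\'er's condition $\limsup_{\|\mathbf s\|\to\infty}|Ee^{i\mathbf s^\top\mathbf X}|<1$ holds. Fix $B\geq1$.
\begin{enumerate}
\item If $\nu\geq2$, then $\mathbb P(\psi\in\mathcal I)=1-\alpha+\zeta/n+o(n^{-1})$, where, with $t=t_{B,1-\alpha/2}$,
$$\zeta=B\,E[m(Z_1)(2\Phi(tR)-1)]+2E[q_2(tR)\phi(tR)].$$
\item If $\nu\geq1$, then, with $t=t_{B,1-\alpha}$ and $\eta=E[q_1(tR)\phi(tR)]$,
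\begin{align*}
\mathbb P(\psi\in\mathcal I_{upper})&=1-\alpha+\eta/\sqrt n+o(n^{-1/2}),\\
\mathbb P(\psi\in\mathcal I_{lower})&=1-\alpha-\eta/\sqrt n+o(n^{-1/2}).
\end{align*}
\end{enumerate}
\end{theorem}

This is Theorem 2 of \citet{lam2022}, where the coefficients are written as integrals over $(z_0,\ldots,z_B)$. Integrating out $z_0$ gives the expressions above. The one-sided coefficients there contain a further integral against $d(p_1(z_B)\phi(z_B))$. It vanishes because $(p_1\phi)'$ is odd and the region of integration is symmetric in $z_B$. \citet{he2026} carry such expansions further and obtain closed forms, which we do not pursue.

The proof is in Appendix \ref{sec:proof}. To the required accuracy, the conditional distribution of $|V_n^{*b}|$ is nonrandom. One application of Proposition \ref{shift} therefore makes the resamples independent of $V_n$, and it remains to multiply two expansions. This replaces the iterated integration against random signed measures in the original proof.

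\section{Discussion}\label{sec:discussion}
Identity \eqref{mixture} exhibits the Cheap Bootstrap interval as a mixture of classical intervals. The one indexed by $u$ has limiting coverage $2\Phi(t\,r(\Phi^{-1}(u)))-1$, and the $t$-quantile is the multiplier for which these coverages average to $1-\alpha$. We add two comments.

\medskip\noindent\emph{What is held fixed: }The vector $u$ records where the resample estimates fall in the resampling distribution. It is a device of the proof, and differs from the list of indices drawn by the algorithm. Fixing those indices would not in general make $\sqrt nS$ converge to a constant.

\medskip\noindent\emph{Other resampling schemes: }Besides the two convergences in Assumption \ref{bp}, the proof of Theorem \ref{main} uses only that the $W_n^{*b}$ are i.i.d.\ given a $\sigma$-field that determines $W_n$. It applies unchanged to suitably rescaled subsampling, weighted or block schemes whenever these conditions hold. It does use the order of the real line, and we make no claim to simplify the multivariate or nested sampling results of \citet{lam2022}.

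\appendix

\section{Proof for Section \ref{sec:higher}}\label{sec:proof}
\begin{proof}[Proof of Theorem \ref{edgeworth}]
We use the expansions \eqref{hall1} and \eqref{hall2} of Appendix \ref{sec:background}. Their approximating functions are continuous, so they also hold with ``$<x$'' in place of ``$\leq x$''. We may set $h=1$ outside a neighborhood of $\bm\mu$ on which $h>0$, since $\overline{\mathbf X}$ leaves that neighborhood with probability $O(n^{-2})$.

Put $Y_b=|V_n^{*b}|$ and let $\hat K$ be its conditional distribution function. With the appropriate $t$, the intervals $\mathcal I$, $\mathcal I_{upper}$ and $\mathcal I_{lower}$ cover $\psi$ exactly when $V\leq t\,r(Y)$ for $V=|V_n|$, $V_n$ and $-V_n$ respectively.

\medskip\noindent\underline{One-sided intervals.}
Use the expansions with $\nu=1$. Since $\hat p_1$ is even, it cancels when \eqref{hall2} is applied to $[-x,x]$. Hence $E\sup_{x\geq0}|\hat K(x)-(2\Phi(x)-1)|=O(n^{-1})$. Proposition \ref{shift} with $Y_b'=|Z_b|$ gives
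\begin{align*}
\mathbb P(\pm V_n\leq t\,r(Y))&=\mathbb P(\pm V_n\leq tR)+O(n^{-1})\\
&=E\Phi(tR)\pm n^{-1/2}E[q_1(tR)\phi(tR)]+o(n^{-1/2}).
\end{align*}
In the second line we conditioned on $R$ and used \eqref{hall1} and the evenness of $q_1$. As $E\Phi(tR)=1-\alpha$, this proves part 2.

\medskip\noindent\underline{Two-sided interval.}
Use the expansions with $\nu=2$, and take $l\geq16$. Each sample moment of order at most $4$ has fourth central moment $O(n^{-2})$. By Markov's inequality, all of these sample moments are within $n^{-1/8}$ of their means outside an event of probability $O(n^{-3/2})$. Off that event, continuity of the coefficients bounds $\|(\hat p_2-p_2)\phi\|_\infty$ by a nonrandom $o(1)$. Since $\hat p_1$ is even, $p_2$ is odd and $0\leq\hat K\leq1$, \eqref{hall2} gives
\begin{equation}\label{Khat}
E\sup_{x\geq0}\left|\hat K(x)-\left(2\Phi(x)-1+\frac2np_2(x)\phi(x)\right)\right|=o(n^{-1}).
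\end{equation}

The function in parentheses need not be monotone, so we approximate it by a distribution function. Let $\xi_1,\ldots,\xi_B$ be i.i.d.\ and independent of the data, with density proportional to
$$\phi(x)\left(1+\frac{m(x)}{2n}\right)^2.$$
Because $\int m\phi=\int(p_2\phi)'=0$, the normalizing constant is $1+O(n^{-2})$. Polynomials are integrable against $\phi$, so expanding the product shows that the joint density of $\xi$ is
\begin{equation}\label{density}
\left(1+\frac1n\sum_{b=1}^Bm(z_b)\right)\prod_{b=1}^B\phi(z_b)+O(n^{-2})\quad\text{in }L^1(\mathbb R^B).
\end{equation}
In particular, the distribution function of $|\xi_1|$ is uniformly within $O(n^{-2})$ of the function in parentheses in \eqref{Khat}. Proposition \ref{shift} with $Y_b'=|\xi_b|$ therefore gives
$$\mathbb P(\psi\in\mathcal I)=\mathbb P(|V_n|\leq t\,r(\xi))+o(n^{-1}).$$
Condition on $\xi$, apply \eqref{hall1} to the interval $[-t\,r(\xi),t\,r(\xi)]$, and integrate using \eqref{density}. Since $q_1$ is even and $q_2$ is odd, we obtain
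$$\mathbb P(\psi\in\mathcal I)=E\left[\left(2\Phi(tR)-1+\frac2nq_2(tR)\phi(tR)\right)\left(1+\frac1n\sum_{b=1}^Bm(Z_b)\right)\right]+o(n^{-1}).$$
The constant term is $1-\alpha$. By symmetry in $Z_1,\ldots,Z_B$, the coefficient of $1/n$ is $\zeta$. This proves part 1.
\end{proof}

\section{Technical Background on Edgeworth Expansions}\label{sec:background}
Theorem \ref{edgeworth} rests on the following classical expansions for a single statistic, as does its original proof. Theorem \ref{main} does not use them.

\begin{theorem}[{\citealp[Theorems 2.2 and 5.1]{hall1992}}]
Let $\nu\geq1$. Under the smoothness, moment and Cram\'er conditions of Theorem \ref{edgeworth},
\begin{equation}\label{hall1}
\sup_x\left|\mathbb P(V_n\leq x)-\Phi(x)-\sum_{j=1}^\nu n^{-j/2}q_j(x)\phi(x)\right|=o(n^{-\nu/2}).
\end{equation}
Moreover, there is a constant $C$ such that, with probability $1-O(n^{-2})$,
\begin{equation}\label{hall2}
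\sup_x\left|\mathbb P^*(V_n^{*1}\leq x)-\Phi(x)-\sum_{j=1}^\nu n^{-j/2}\hat p_j(x)\phi(x)\right|\leq Cn^{-(\nu+1)/2}.
\end{equation}
\end{theorem}

Here $p_j$, $q_j$ and $\hat p_j$ are polynomials of degree at most $3j-1$, even when $j$ is odd and odd when $j$ is even. The coefficients of $p_j$ and $q_j$ are polynomials in $1/h(\bm\mu)$, the moments of $\mathbf X$ of order at most $j+2$, and the derivatives of $g$ and $h$ at $\bm\mu$ of order at most $j+1$. In particular, they are continuous functions of those moments near their true values. The polynomial $\hat p_j$ is obtained from $p_j$ by substituting sample moments, including $\overline{\mathbf X}$ for $\bm\mu$.

\end{document}
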